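# ON THE DEPENDENCE OF CLASSES OF MINIMAL GRAMMARS ON THE PREORDERING RELATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the structure languages of minimal categorial grammars determine the preordering with respect to which the grammars are minimal. For linear preorderings that compare the numbers of types assigned to symbols, we prove that they determine exactly the comparisons between grammars with the same domain. The proof constructs samples with prescribed trade-offs between the symbols, using no auxiliary symbols. Over two symbols every finite antichain of positive vectors occurs, and over any alphabet every finite antichain occurs after a translation. We also show that stable rules for choosing among minimal grammars come from linear preorderings.

**Keywords:** categorial grammar, minimal grammar, preordering, structure language, antichain.

## 1. Introduction

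The unification procedure of (Buszkowski & Penn, 1990) may return several grammars for one sample, because saving types on one symbol can cost types on another. Kanazawa records the numbers of types in a vector $v(G)$ and studies the grammars for which this vector, its sum or its largest coordinate is minimal (Kanazawa, 1998). Minimization with respect to a preordering is treated in (Dziemidowicz, 2002). In (Dziemidowicz-Gryz, 2015) a learning function is given for the minimal grammars of any linear preordering satisfying three conditions, together with two examples of such preorderings.

We ask how much the resulting class of languages depends on the preordering. A comparison between two vectors can matter only if some data force a choice between them. So we must find out which sets can be the *front* of a sample, that is, the set of minimal vectors of the grammars compatible with it. The closest earlier constructions known to us are the hardness reductions for consistency problems in (Costa Florêncio & Fernau, 2012). They concern a single numerical bound on a grammar, whereas we prescribe the whole front over a given alphabet. We know of no earlier treatment of either question.

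Sections 2 and 3 fix the notation. In section 4 we realize every antichain of positive vectors whose coordinates vary monotonically, and every antichain of $m$ vectors whose coordinates are at least $2m-1$. We do not decide the remaining case, non-monotone antichains with small coordinates over three or more symbols. It is not needed in section 5, where we determine all inclusions between the classes of minimal languages for preorderings that depend only on $v(G)$.

## 2. Classical Categorial Grammars

Fix an alphabet $\Sigma=\{c_1,\dots,c_l\}$. *Types* are built from variables and the constant $t$ by means of $/$ and $\backslash$. A *grammar* is a finite relation between symbols and types. The *structures* are the symbols and the expressions $(X,Y)_1$ and $(X,Y)_2$, where $X,Y$ are structures. A *sample* is a finite set of structures.

Let $T_G(c)$ be the set of types that $G$ assigns to $c$, and put

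$$T_G((X,Y)_1)=\{B: B/A\in T_G(X)\text{ for some }A\in T_G(Y)\},$$
$$T_G((X,Y)_2)=\{B: A\backslash B\in T_G(Y)\text{ for some }A\in T_G(X)\}.$$

The *structure language* of $G$ is $FL(G)=\{X:t\in T_G(X)\}$. Two structures *meet* in $G$ if they have a common type.

We use the abbreviations

$$X[Y_1,\dots,Y_n]=(\dots((X,Y_1)_1,Y_2)_1\dots,Y_n)_1,$$
$$[A_1,\dots,A_n\to B]=(\dots((B/A_n)/A_{n-1})\dots)/A_1.$$

For $n=0$ they denote $X$ and $B$. Inside brackets, an exponent denotes repetition of an item or a list. We put $F_n=[t^n\to t]$.

We have $B\in T_G(X[Y_1,\dots,Y_n])$ iff $T_G(X)$ contains a type $E=[A_1,\dots,A_n\to B]$ with $A_r\in T_G(Y_r)$ for all $r$. We call $E$ a *witness*. When $B$ is not mentioned, it is $t$.

The *length* of a type is defined by $|B/A|=|B|+1$, and $|C|=0$ if $C$ is not of the form $B/A$. The witness above has length $n+|B|$.

## 3. Minimal Grammars and Fronts

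Let $v(G)\in N^l$ have coordinates $v_i(G)=\operatorname{card}T_G(c_i)$. Vectors are ordered coordinatewise by $\le$, and ${\uparrow}\mathcal A$ is the upward closure of a set $\mathcal A$. The *support* of a vector is the set of indices of its non-zero coordinates. A vector is *positive* if no coordinate is zero. Antichains are assumed to be non-empty.

For a set $L$ of structures we define

$$U(L)=\{v(G):L\subseteq FL(G)\}.$$

This set is upward closed, since assignments can always be added. Its minimal elements form the *front* $Fr(L)$, which is finite by Dickson's lemma.

For a preordering $\preceq$, we write $u\prec w$ if $u\preceq w$ and $w\not\preceq u$. A *counting preordering* is a preordering on $N^l$ such that:

- (i) if $u\le w$, then $u\preceq w$;
- (ii) if $u\le w$, $u\ne w$ and $u,w$ have the same support, then $u\prec w$.

We write $G\preceq H$ for $v(G)\preceq v(H)$. A grammar $G$ is *minimal with respect to* $\preceq$ if there is no $H\prec G$ with $FL(G)\subseteq FL(H)$. The structure languages of such grammars form the class $\mathcal{FL}_{min,\preceq}$.

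Kanazawa's minimal grammars are those given by $\le$. The examples in (Dziemidowicz-Gryz, 2015) are $\preceq_2$, which compares the sums of the coordinates, and $\preceq_1$, which also breaks ties lexicographically. We let $\preceq_2$ compare vectors with different supports too.

The conditions imposed in that paper are the following.

- (G1) If a substitution maps $G$ into $H$ without identifying two types of one symbol, then $G\preceq H$.
- (G2) Consider two substitutions applied to the general form of a sample, and the pairs of types of one symbol that each identifies. Equal sets of pairs give equivalent grammars, and a strictly larger set gives a strictly smaller grammar.
- (G3) For every $G$, the class $\{FL(H):H\preceq G\}$ has finite elasticity.

Here a class has *finite elasticity* if there are no infinite sequences of structures $X_n$ and of languages $L_n$ in the class with $X_n\notin L_n$ and $\{X_0,\dots,X_n\}\subseteq L_{n+1}$ for all $n$.

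**Proposition 3.1.** (Kanazawa, 1998) *For every $k$, the structure languages of the grammars that assign at most $k$ types to each symbol form a class with finite elasticity.*

Every counting preordering satisfies (G1) and (G2), by (i) and (ii). By proposition 3.1, it satisfies (G3) whenever each vector has finitely many predecessors.

## 4. Samples with a Prescribed Front

We start with three ways of forcing a grammar to use many types.

**Lemma 4.1.** *Suppose that $X[Y_1,\dots,Y_n]$ and $X[Y'_1,\dots,Y'_n]$ have a common witness in $T_H(X)$. Then $Y_r$ meets $Y'_r$ for all $r$. Moreover, $X[Y''_1,\dots,Y''_n]\in FL(H)$ whenever $Y''_r\in\{Y_r,Y'_r\}$ for all $r$.*

*Proof.* If the witness is $[A_1,\dots,A_n\to t]$, then $A_r$ is a type of both $Y_r$ and $Y'_r$. □

The next lemma uses the familiar fact that the powers of two form a Sidon set: their positive differences are pairwise distinct.

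**Lemma 4.2.** *Let $\lambda_1,\dots,\lambda_q$ be distinct powers of two, where $q\ge1$. If $X$ meets $X[S^{|\lambda_a-\lambda_b|}]$ in $H$ for all $a,b\le q$, then $\operatorname{card}T_H(X)\ge q$.*

*Proof.* Let $n=\operatorname{card}T_H(X)$. Clearly $n\ge1$. For $a\ne b$, a common type and its witness are two elements of $T_H(X)$ whose lengths differ by $|\lambda_a-\lambda_b|$. This gives $\binom q2$ distinct positive differences, while $n$ numbers have at most $\binom n2$. □

**Lemma 4.3.** *Let $\mathbf Y=(Y_1,\dots,Y_n)$ and $\mathbf Y'=(Y'_1,\dots,Y'_n)$. Suppose that $X[\mathbf Y^r]$ meets $X'[(\mathbf Y')^r]$ in $H$ for $r=0,\dots,e$. Then either $Y_z$ meets $Y'_z$ for every $z$, or*

$$\operatorname{card}T_H(X)+\operatorname{card}T_H(X')\ge e+2.$$

*Proof.* If $E=[A_1,\dots,A_{rn}\to B]$, write $E^{(r)}=B$. For each $r$ choose a common type $B_r$ of the two structures, with witnesses $E_r\in T_H(X)$ and $K_r\in T_H(X')$. Then $E_r^{(r)}=K_r^{(r)}=B_r$.

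Form a multigraph on the disjoint union of $T_H(X)$ and $T_H(X')$, in which edge number $r$ joins $E_r$ to $K_r$. If it is a forest, then its $e+1$ edges require at least $e+2$ vertices.

Otherwise take a cycle, possibly of length two, and let $r\ge1$ be the largest number of an edge on it. Every other edge of the cycle has a number $\rho\le r-1$. The operation $E\mapsto E^{(\rho)}$ gives the same type at both ends of that edge. So if $E\mapsto E^{(r-1)}$ is defined at one end, it is defined at the other and gives the same type.

Following the rest of the cycle from $E_r$, we obtain $E_r^{(r-1)}=K_r^{(r-1)}$. This type has the form $[A_1,\dots,A_n\to B_r]$. Since $E_r$ and $K_r$ are witnesses, $A_z\in T_H(Y_z)\cap T_H(Y'_z)$ for every $z$. □

A single positive vector $u$ is the front of the sample $\{c_i[c_1^{\,r}]:1\le i\le l,\ 0\le r<u_i\}$. Indeed, $c_i$ needs a type of each length $r<u_i$, and the types $F_r$ suffice. So we consider antichains with at least two elements.

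**Theorem 4.4.** *Let $\mathcal A=\{u^1,\dots,u^m\}$, $m\ge2$, be an antichain of positive vectors. Suppose that each sequence $u^1_i,\dots,u^m_i$ is non-increasing or non-decreasing. Then there are a grammar $G$ with $v(G)=u^1$ and a sample $D\subseteq FL(G)$ such that:*

- (i) $Fr(D)=Fr(FL(G))=\mathcal A$;
- (ii) *if $FL(H)=FL(G)$, then $v(H)\ge u^1$.*

*Proof.* Let $P=\{i:u^1_i>u^m_i\}$, and let $Q$ contain the remaining indices. The coordinates in $P$ are non-increasing and those in $Q$ are non-decreasing. As $\mathcal A$ is an antichain, $P\neq\emptyset$, and for every $k\ge2$ there is $j\in Q$ with $u^k_j>u^1_j\ge1$.

Let $M\ge3$ bound all the coordinates. Put

$$\lambda_1=2^M,\qquad \lambda_a=2^{a-1}\quad(2\le a\le M),\qquad d(a,b)=|\lambda_a-\lambda_b|.$$

A *level* of $i\in P$ is a number $n$ with $u^m_i\le n<u^1_i$. Let $\kappa(i,n)$ be the least $k$ with $u^k_i\le n$. It is at least 2 and is non-increasing in $n$. A *place* of $i$ is a tuple

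$$(n,j,a,b),\qquad n\text{ a level of }i,\quad j\in Q,\quad 1\le a,b\le u_j^{\kappa(i,n)}.$$

Fix an order of the places of $i$, and let $p_i$ be their number.

Let $Z_i=c_i[\dots]$ have one argument for each place, the argument at $(n,j,a,b)$ being $c_j$. Fix $i_0\in P$ and put $S=Z_{i_0}$. We obtain $Z_{i,n}$ from $Z_i$ by changing the argument at every place $(n,j,a,b)$ of level $n$ to $c_j[S^{d(a,b)}]$. The sample $D$ consists of:

- (D1) $Z_i$ and $Z_{i,n}$, for $i\in P$ and all levels $n$ of $i$;
- (D2) $Z_i[S^r]$, for $i\in P$ and $1\le r<u^m_i$;
- (D3) $c_j[S^{\lambda_a}]$, for $j\in Q$ and $2\le a\le u^1_j$.

Call the occurrences written as $S$ in these argument lists *marked*. Let $L$ be the least set that contains every structure obtained from a member of $D$ by replacing its marked occurrences, independently, with members of $L$. The structures $Z_i$ have no marked occurrences. Hence $S\in L$, and so $D\subseteq L$.

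*Step 1: $U(D)\subseteq{\uparrow}\mathcal A$.* Let $D\subseteq FL(H)$ and $v=v(H)$.

Let $j\in Q$. The symbol $c_j$ occurs in $D$, so $v_j\ge1$. If $u^1_j\ge2$, then (D3) requires $u^1_j-1$ types of distinct lengths, each at most $2^{M-1}$. In this case $c_j[S^{d(1,2)}]$ also occurs in $D$, and it requires a type of length at least $2^M-2>2^{M-1}$. Thus

$$v_j\ge u^1_j\quad\text{for all }j\in Q.\tag{1}$$

Let $i\in P$. The witnesses in $T_H(c_i)$ for (D1) have length $p_i$, and (D2) requires $u^m_i-1$ other lengths. So $v_i\ge u^m_i$, and at most $v_i-u^m_i+1$ types of $c_i$ have length $p_i$.

Suppose that $v_i<u^1_i$, so that $v_i$ is a level. There are $v_i-u^m_i+2$ structures among $Z_i$ and the $Z_{i,n}$ with $n\le v_i$. Two of them have a common witness. Therefore:

(∗) For some level $n\le v_i$, the structure $Z_{i,n}$ shares a witness with a structure whose arguments at all places of level $n$ are the symbols $c_j$.

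By lemmas 4.1 and 4.2, for all $j\in Q$ we have

$$v_j\ge u_j^{\kappa(i,n)}\ge u_j^{\kappa(i,v_i)}.\tag{2}$$

Let $k$ be the largest of the numbers $\kappa(i,v_i)$ with $i\in P$ and $v_i<u^1_i$, or let $k=1$ if there is no such $i$. Then $v\ge u^k$ holds on $P$ by the definition of $\kappa$, and on $Q$ by (1) and (2).

*Step 2: $\mathcal A\subseteq U(L)$.* Fix $k$. We define a grammar $G_k$. For $j\in Q$, it assigns to $c_j$ the types $F_{\lambda_a}$ with $1\le a\le u^k_j$. For a place $\pi=(n,j,a,b)$ of $i$, put

$$(A_\pi,A'_\pi)=\begin{cases}(F_{\min(\lambda_a,\lambda_b)},\,F_{\min(\lambda_a,\lambda_b)})&\text{if }n\ge u^k_i,\\ (F_{\lambda_1},\,F_{\lambda_1-d(a,b)})&\text{if }n<u^k_i.\end{cases}$$

In the first case $\kappa(i,n)\le k$, so $a,b\le u^k_j$. Hence in both cases $A_\pi$ is a type of $c_j$, and $A'_\pi$ is a type of $c_j$ applied to any $d(a,b)$ structures of type $t$.

For each structure in (D1) or (D2) beginning with $c_i$, assign to $c_i$ one type $[\dots\to t]$. Its argument types are $A_\pi$ at the unchanged places, $A'_\pi$ at the changed places, and $t$ for the final copies of $S$ in (D2).

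For $n\ge u^k_i$, the structures $Z_{i,n}$ and $Z_i$ yield the same type. So $c_i$ receives at most

$$1+(u^k_i-u^m_i)+(u^m_i-1)=u^k_i$$

types. Induction on the definition of $L$ gives $L\subseteq FL(G_k)$. Together with step 1 and $D\subseteq L$, this proves $U(D)=U(L)={\uparrow}\mathcal A$.

*Step 3: a grammar for $L$.* For $k=1$, only the second case in the definition of $(A_\pi,A'_\pi)$ occurs. Take distinct variables $x_j$, $j\in Q$. Define $G$ like $G_1$, but assign $[t^{\lambda_1}\to x_j]$ to $c_j$ instead of $F_{\lambda_1}$, and use

$$A_\pi=[t^{\lambda_1}\to x_j],\qquad A'_\pi=[t^{\lambda_1-d(a,b)}\to x_j].$$

As before, $L\subseteq FL(G)$ and $v(G)\le u^1$. By step 1, $v(G)=u^1$.

No type of $G$ contains $\backslash$, so every structure with a type has the form $c[Y_1,\dots,Y_n]$. Exactly one assigned type has the form $[\dots\to x_j]$. Thus a structure of type $[t^{\lambda_1-d}\to x_j]$ is $c_j$ applied to $d$ members of $FL(G)$.

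Every assigned type of the form $[\dots\to t]$ corresponds to a member of $D$. It follows that every member of $FL(G)$ is obtained from a member of $D$ by replacing the marked occurrences with smaller members of $FL(G)$. By induction on size, $FL(G)=L$. This proves (i).

*Step 4: proof of (ii).* Let $FL(H)=L$. By (1), it suffices to exclude $v_i(H)<u^1_i$ for $i\in P$. If this inequality holds, take $n$ from (∗), and take $j\in Q$ with $u_j^{\kappa(i,n)}\ge2$.

In $Z_{i,n}$, replace the argument at $(n,j,1,2)$ by $c_j$ and leave the argument at $(n,j,2,1)$ as it is. By lemma 4.1, the result belongs to $FL(H)$. But in every member of $L$ beginning with $c_i$, the arguments at these two places are both symbols or both compound structures. This is a contradiction. □

**Corollary 4.5.** *For $l=2$, the fronts of the samples containing both symbols are exactly the finite antichains of positive vectors. For every $l$, any two incomparable positive vectors form the front of a sample.*

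*Proof.* An antichain of pairs, listed by decreasing first coordinate, has increasing second coordinate. A sequence of length two is always monotone. □

We now drop the assumption of monotonicity.

**Theorem 4.6.** *Let $\mathcal A=\{u^1,\dots,u^m\}$, $m\ge2$, be an antichain in $N^l$ whose coordinates are all at least $2m-1$. Then $\mathcal A=Fr(D)$ for some sample $D$ over $\Sigma$. In particular, every finite antichain becomes a front after a translation.*

*Proof.* We first make each symbol play $2m-2$ roles. Put $s=c_1$ and

$$V_{i,0}=c_i,\qquad V_{i,h+1}=(s,V_{i,h})_2,\qquad W_{i,h}=(V_{i,h},s)_1.$$

The structures $W_{i,h}$ with $0\le h\le 2m-3$ are the *words* of $c_i$. A type $B$ of $W_{i,h}$ comes from a type of $c_i$ of the form

$$A_1\backslash(\dots\backslash(A_h\backslash(B/A))\dots).$$

A type has this form for at most one pair $(h,B)$, and $t$ has it for none. Our sample will contain all the one-symbol structures $c_i$. So every $H$ with $D\subseteq FL(H)$ satisfies

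$$v_i(H)\ge1+\sum_h\operatorname{card}T_H(W_{i,h}).\tag{3}$$

Conversely, once all symbols have type $t$, one further assignment to $c_i$ gives $W_{i,h}$ any desired type $B$: take $A=A_1=\dots=A_h=t$.

Divide the words of $c_i$ into $m$ *stages*. Stage 1 has one word $X_{1,i}$. Each stage $k$ with $1<k<m$ has two words $X_{k,i}$ and $X'_{k,i}$. Stage $m$ has one word $X_{m,i}$. Put $e(k,i)=u^k_i-(2m-1)$.

We define lists $\Theta_m,\dots,\Theta_2$ of pairs of structures. The lists of first and second components of $\Theta_k$ are denoted by $\mathbf Y_k$ and $\mathbf Y'_k$. The index $i$ ranges over $1,\dots,l$.

- $\Theta_m$ consists of the pairs $(X_{m,i},\ X_{m,i}[s^{2^b-2^a}])$ with $0\le a\le b\le e(m,i)$.
- For $1<k<m$, $\Theta_k$ consists of the pairs $(X_{k,i}[\mathbf Y_{k+1}^{\,r}],\ X'_{k,i}[(\mathbf Y'_{k+1})^r])$ with $0\le r\le e(k,i)$.

The sample $D$ consists of the symbols $c_i$ and the structures

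$$R_{i,r}=X_{1,i}[(\mathbf Y'_2)^r,\ \mathbf Y_2^{\,e(1,i)-r}],\qquad 0\le r\le e(1,i).$$

Since $\mathcal A$ is an antichain and $m\ge2$, for every $k$ some $e(k,i)$ is positive. Consequently all components of all the lists occur in $D$, and so do all the words.

*Step 1: $U(D)\subseteq{\uparrow}\mathcal A$.* Let $D\subseteq FL(H)$. Every word has at least one type in $H$. Say that $\Theta_k$ *holds* if each of its pairs meets in $H$. Let $k$ be the largest index for which $\Theta_k$ holds, or let $k=1$ if there is none. For every $i$ we have the following bounds.

- If $k=m$, then $X_{m,i}$ has at least $e(m,i)+1$ types, by lemma 4.2.
- If $1<k<m$, then $\Theta_{k+1}$ fails. By lemma 4.3, the numbers of types of $X_{k,i}$ and $X'_{k,i}$ add up to at least $e(k,i)+2$.
- If $k=1$, then $\Theta_2$ fails. For $r<r'$, block number $r'$ is $\mathbf Y_2$ in $R_{i,r}$ and $\mathbf Y'_2$ in $R_{i,r'}$. By lemma 4.1, these structures have no common witness. So $X_{1,i}$ has at least $e(1,i)+1$ types.

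In each case (3) gives $v_i(H)\ge1+(2m-2)+e(k,i)=u^k_i$.

*Step 2: $\mathcal A\subseteq U(D)$.* Fix $k$ and assign $t$ to every symbol. For $p=m,\dots,2$ in turn, we give types to the words of stage $p$. We also choose lists $\alpha_p,\beta_p$ of types of the members of $\mathbf Y_p,\mathbf Y'_p$, so that

$$\alpha_p=\beta_p\quad\text{whenever }p\le k.\tag{4}$$

At stage $p$ and symbol $c_i$, we write $e=e(p,i)$ and, if $p<m$, $\alpha=\alpha_{p+1}$ and $\beta=\beta_{p+1}$.

Let $p=m$. If $k<m$, give $X_{m,i}$ the type $F_{2^e}$. Then all components of $\Theta_m$ have types, and we choose any. If $k=m$, give $X_{m,i}$ the types $F_{2^a}$ for $0\le a\le e$. Choose $F_{2^a}$ for both components of the pair with indices $a\le b$.

Let $1<p<m$. Give $X_{p,i}$ the type $[\alpha^e\to t]$.

- If $p\ne k$, give $X'_{p,i}$ the type $[\beta^e\to t]$. For pair number $r$, choose $[\alpha^{e-r}\to t]$ and $[\beta^{e-r}\to t]$. These coincide when $p<k$, by (4) for $p+1$.
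- If $p=k$, give $X'_{p,i}$ the types $[\beta^r,\alpha^{e-r}\to t]$ for $0\le r\le e$. Choose $[\alpha^{e-r}\to t]$ for both components of pair number $r$.

Finally, for $p=1$, give $X_{1,i}$ the types $[\beta^r,\alpha^{e-r}\to t]$ for $0\le r\le e$. If $k>1$, they all coincide by (4).

The resulting grammar generates every member of $D$. For $c_i$ we used the type $t$, one assignment for each word, and at most $e(k,i)$ further assignments at stage $k$. So its vector is at most $u^k$. □

## 5. Classes of Minimal Grammars and Their Preordering Relations

Each comparison of two incomparable vectors with the same support can be tested by one language.

**Lemma 5.1.** *Let $u,w$ have the same support and be incomparable under $\le$. There is a structure language $L_{u,w}$ such that, for every counting preordering $\preceq$,*

$$L_{u,w}\in\mathcal{FL}_{min,\preceq}\iff w\not\prec u.$$

*Proof.* Apply theorem 4.4 to $u^1=u$ and $u^2=w$, over the symbols in their support, and put $L_{u,w}=FL(G)$. Its conclusions remain true over $\Sigma$, since assignments to the other symbols can be deleted.

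Suppose that $w\prec u$. Every $H$ with $FL(H)=L_{u,w}$ satisfies $u\le v(H)$, so $w\prec v(H)$. As $w\in U(L_{u,w})$, no such $H$ is minimal.

Suppose that $w\not\prec u$. If $L_{u,w}\subseteq FL(H)$, then $u\preceq v(H)$ or $w\preceq v(H)$. In neither case can $v(H)\prec u$ hold. So $G$ is minimal. □

**Theorem 5.2.** *For counting preorderings $\preceq$ and $\preceq'$, the following are equivalent:*

- (i) $\mathcal{FL}_{min,\preceq}\subseteq\mathcal{FL}_{min,\preceq'}$;
- (ii) *$w\prec'u$ implies $w\prec u$, for all $u,w$ with the same support.*

*In particular, two linear counting preorderings have the same minimal structure languages iff they agree on all pairs of vectors with the same support.*

*Proof.* (i) ⇒ (ii). Let $w\prec'u$, with equal supports. Then $u\not\le w$. If $w\le u$, then $w\prec u$ by the definition of a counting preordering. Otherwise lemma 5.1 gives $L_{u,w}\notin\mathcal{FL}_{min,\preceq'}$. By (i), $L_{u,w}\notin\mathcal{FL}_{min,\preceq}$, and so $w\prec u$.

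(ii) ⇒ (i). Let $L=FL(G)$, where $G$ is minimal with respect to $\preceq$. For a grammar $H$, let $H_0$ be its restriction to the symbols occurring in $L$. Then $FL(G_0)=L$.

Suppose that $L\subseteq FL(H)$ and $H\prec'G_0$. Then $L\subseteq FL(H_0)$ and $H_0\prec'G_0$. Both $H_0$ and $G_0$ assign types to exactly the symbols occurring in $L$. By (ii), $H_0\prec G_0\preceq G$, contrary to the minimality of $G$. So $G_0$ is minimal with respect to $\preceq'$. □

**Corollary 5.3.** *Let $l\ge2$. There are $2^{\aleph_0}$ linear preorderings satisfying (G1)–(G3) whose classes of minimal structure languages are pairwise incomparable under inclusion. They can all be obtained by breaking ties in $\preceq_2$.*

*Proof.* For $I\subseteq\{3,4,\dots\}$, order vectors first by their sums. Order the vectors with sum $n$ lexicographically if $n\in I$, and in the opposite way otherwise. This is a linear counting preordering in which every vector has finitely many predecessors.

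If two sets differ at $n$, their preorderings rank $(1,n-1,0,\dots,0)$ and $(n-1,1,0,\dots,0)$ in opposite ways. Theorem 5.2 excludes both inclusions. □

**Corollary 5.4.** *Let $l\ge2$. Kanazawa's class $\mathcal{FL}_{min,\le}$ is the union of the classes $\mathcal{FL}_{min,\preceq}$ over all linear counting preorderings satisfying (G3). It is not the union of finitely many of them.*

*Proof.* Each of these classes is contained in $\mathcal{FL}_{min,\le}$, by theorem 5.2. Conversely, let $G$ be minimal with respect to $\le$. Put the vectors $v\le v(G)$ before all the others, and compare by sums within each of the two parts. This preordering has the required properties, and $G$ is minimal with respect to it.

Now put $w=(2,1,0,\dots,0)$ and $u(q)=(1,q,0,\dots,0)$, and let $\preceq$ be one of the preorderings in question. The grammars that assign just $F_0,\dots,F_{q-1}$ to $c_2$ have vectors below $u(q)$. Their languages form an infinite strictly ascending chain. So (G3) excludes that $u(q)\preceq w$ for all $q$.

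By linearity and monotonicity, $w\prec u(q)$ for all large $q$. Given finitely many preorderings, choose $q\ge2$ large enough for all of them. By lemma 5.1, $L_{u(q),w}$ belongs to none of their classes, but it belongs to $\mathcal{FL}_{min,\le}$. □

Our last result explains why linear preorderings arise when a learner chooses among minimal grammars. Let $V$ be the set of positive vectors if $l\le2$, and the set of vectors with all coordinates at least 5 if $l\ge3$.

A *selection rule* assigns a non-empty set $C(D)\subseteq Fr(D)$ to every sample $D$ with $Fr(D)\subseteq V$. It is *stable* if

$$U(D')\subseteq U(D)\ \text{ and }\ C(D)\cap U(D')\ne\emptyset\quad\text{imply}\quad C(D')=C(D)\cap U(D').$$

Thus, when the possibilities shrink and some earlier choices survive, exactly those are chosen. This is the choice axiom of (Arrow, 1959). The argument below is the standard one from choice theory, see also (Sen, 1971). It needs all sets of at most three alternatives to be available, which is what section 4 provides.

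**Theorem 5.5.** *A selection rule $C$ is stable iff there is a linear preordering $\preceq$ on $V$, strictly increasing with respect to $\le$, such that $C(D)$ is always the set of $\preceq$-least elements of $U(D)$. This preordering is unique.*

*Proof.* A rule that selects the least elements is clearly stable. Conversely, let $C$ be stable. Then $C(D)$ depends only on $U(D)$.

By section 4, for every non-empty $\mathcal B\subseteq V$ with at most three elements there is a sample $D$ with $U(D)={\uparrow}\mathcal B$. Write $C(\mathcal B)$ for $C(D)$. It is a subset of $\mathcal B$. Define $u\preceq w$ iff $u\in C(\{u,w\})$. This is the only possible definition. The relation is reflexive, compares any two vectors, and is strictly increasing.

If $u\in C(D)$ and $w\in U(D)$, stability gives $C(\{u,w\})=C(D)\cap{\uparrow}\{u,w\}$. Hence

$$u\preceq w,\qquad\text{and}\qquad w\preceq u\iff w\in C(D).\tag{5}$$

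To prove transitivity, let $u\preceq w\preceq z$ and $K=C(\{u,w,z\})$. By (5), $z\in K$ implies $w\in K$, and $w\in K$ implies $u\in K$. Since $K\ne\emptyset$, we have $u\in K$, and so $u\preceq z$. Now (5) says that $C(D)$ is the set of least elements of $U(D)$. □

**Example 1**

A small version of the construction in theorem 4.4 separates $\preceq_1$ from $\preceq_2$. Let $c_1=a$ and $c_2=b$. Put

$$\mathbf Y=(b,b,b),\qquad S=a[\mathbf Y,\mathbf Y],\qquad \mathbf Y'=(b[S],\,b[S,S],\,b[S,S,S]),$$
$$D=\{a[\mathbf Y,\mathbf Y],\ a[\mathbf Y',\mathbf Y],\ a[\mathbf Y,\mathbf Y']\}.$$

Write $B_n=[t^n\to x]$, $\alpha=(B_3,B_3,B_3)$ and $\beta=(B_2,B_1,B_0)$. The following grammars satisfy $D\subseteq FL(G)\subseteq FL(H)$.

| | types of $a$ | types of $b$ |
|---|---|---|
| $G$ | $[\alpha,\alpha\to t],\ [\beta,\alpha\to t],\ [\alpha,\beta\to t]$ | $B_3$ |
| $H$ | $[F_0,F_1,F_0,F_0,F_1,F_0\to t]$ | $F_0,\ F_1,\ F_3$ |

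If a grammar compatible with $D$ gives $a$ at most two types, then two members of $D$ share a witness. The lengths of the types of $b$ must then have differences 1, 2 and 3, so $b$ needs three types. Hence $Fr(D)=Fr(FL(G))=\{(3,1),(1,3)\}$, and the intermediate vector $(2,2)$ is impossible.

By lemma 4.1, a shared witness also produces a structure outside $FL(G)$. So every grammar generating exactly $FL(G)$ gives $a$ at least three types. The vectors $(1,3)$ and $(3,1)$ have equal sums, while $(1,3)\prec_1(3,1)$. Therefore $FL(G)$ belongs to $\mathcal{FL}_{min,\preceq_2}$ but not to $\mathcal{FL}_{min,\preceq_1}$.
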